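# Mode Collapse through Self-Interaction: A Sharp Rank Threshold for Koopman Spectral Wasserstein Gradient Descent

Claude

*Autonomous unpublished manuscript*

## Abstract

Koopman Spectral Wasserstein Gradient Descent (KSWGD) moves $M$ particles with a kernel built from $r$ eigenfunctions of the Langevin generator of a target $\pi=e^{-V}dx$. Its mean-field theory suggests that more eigenfunctions always help. We determine how many eigenfunctions $M$ particles can use. Take exact eigenpairs and a nonuniform target on a closed manifold of dimension $d\ge3$. As $r,M\to\infty$, minimizers of the particle energy converge to $\pi$ if and only if $r=o(M^{d/(d-2)})$. At the critical scale the limit has density $e^{-V}+\beta\Delta V$ on its support, and beyond that scale the particles collapse onto the modes. The cause is the interaction of each particle with itself. Deleting this interaction removes the critical bias exactly when $d\le5$, and reverses its sign when $d\ge6$. For a kernel smoothed by the Koopman semigroup, we prove the same transition for every stable equilibrium, with matching Wasserstein bounds.

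## 1 Introduction

Particle methods for generative modeling represent a target distribution by a finite cloud of interacting points. Laplacian-adjusted Wasserstein gradient descent (Chewi et al., 2020) takes the inverse Langevin generator as the interaction. The diffusion map particle system (Li & Marzouk, 2025) and KSWGD (Xu et al., 2025) make this choice computable by estimating finitely many eigenpairs from data. The user must then choose a rank $r$ and a particle number $M$.

One line of analysis takes $M=\infty$. Under a spectral tail assumption, Xu et al. (2025, Proposition 4.3) bound the long-time error by a term that they argue vanishes as $r\to\infty$. Chizat et al. (2026) and Lin & Rigollet (2026) give convergence rates for related flows of densities.

Recent finite-particle results avoid the singular diagonal of the inverse generator. Teolis & de Hoop (2026) smooth the kernel until its diagonal is bounded, and prove a logarithmic rate in $M$ using polylogarithmically many modes. Lee & Ghosal (2026) delete the diagonal of the translation-invariant Coulomb kernel, and obtain the rate $M^{-1/d}$, $d\ge3$, from independent initial positions. Neither result covers the KSWGD kernel. Collapse of particle clouds has been analyzed for Stein variational gradient descent in high dimension (Ba et al., 2022), and observed numerically for KSWGD (Xu et al., 2025, Appendix A.3).

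In this paper we ask: *can the rank be too large, even when every eigenpair is exact?* It can. The KSWGD update includes the term $j=i$, and the diagonal of its kernel grows like $r^{1-2/d}e^{V(x)}$. Each particle therefore feels an extra potential of size $r^{1-2/d}/M$, which pulls it toward high target density.

We make three contributions. First, we find the limit of energy minimizers in every regime of $r,M\to\infty$. This gives the sharp consistency threshold and a change of behavior in dimension six. Second, on the flat torus we show that *every* fixed point of the unmodified update collapses once $r$ exceeds a power of $M$. Third, for a kernel with a Koopman time lag, we prove the sharp threshold and two-sided error bounds for all stable equilibria. For analytic data this covers almost every initialization.

## 2 Preliminaries

Section 2.1 describes the particle energy, and Section 2.2 records the kernel estimates we use.

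### 2.1 The Particle Gradient Flow

**Assumption 2.1.** Throughout, $\mathcal X$ is a closed connected smooth Riemannian manifold of dimension $d\ge2$, with volume $dx$ and distance $\mathsf d$. The target $\pi=e^{-V}dx$ is a probability measure, and $V$ is smooth and nonconstant.

We write $\varpi=3.14159\ldots$ and $\mu(f)=\int f\,d\mu$. Measures converge in the weak topology. Let $(\lambda_k,\phi_k)_{k\ge0}$ be the $L^2(\pi)$-orthonormal eigenpairs of $\mathcal L=-\Delta+\langle\nabla V,\nabla\cdot\rangle$, with $0=\lambda_0<\lambda_1\le\cdots$. Put
$$K_r(x,y)=\sum_{k=1}^r\frac{\phi_k(x)\phi_k(y)}{\lambda_k},\qquad \|\mu\|_{-1}^2=\sum_{k\ge1}\frac{\mu(\phi_k)^2}{\lambda_k}.$$
A configuration $X=(x_1,\dots,x_M)$ has empirical measure $\mu_X$. With exact eigenpairs, KSWGD is the Euler scheme for
$$\dot x_i=-\frac1M\sum_{j=1}^M\nabla_1K_r(x_i,x_j)=-M\nabla_{x_i}E_r(X),\qquad E_r(X)=\frac1{2M^2}\sum_{i,j}K_r(x_i,x_j).\tag{1}$$
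Omitting the terms $i=j$ gives the *leave-one-out* energy $E_r^\circ$. An *equilibrium* is a critical point of the energy. It is *stable* if the Hessian there is positive semidefinite.

### 2.2 The Koopman Semigroup

Let $p_t(x,y)>0$ be the kernel, with respect to $\pi$, of the Koopman operator $e^{-t\mathcal L}$. Integrating from a lag $\tau>0$ gives a smooth counterpart of $K_r$,
$$G_\tau(x,y)=\int_\tau^\infty(p_t(x,y)-1)\,dt=\sum_{k\ge1}e^{-\tau\lambda_k}\frac{\phi_k(x)\phi_k(y)}{\lambda_k}.$$
Weyl's law gives $\lambda_r\asymp r^{2/d}$, so $G_\tau$ has effective rank $\tau^{-d/2}$.

Let $g_t(s)=(4\varpi t)^{-d/2}e^{-s^2/4t}$. We use two standard facts.

**(H1)** (Berline et al., 1992, Chapter 2.) For $0<t\le1$,
$$p_t(x,y)=g_t(\mathsf d(x,y))A(t,x,y)+O(t)\quad\text{in }C^3(\mathcal X^2).$$
Here $A$ is smooth on $[0,1]\times\mathcal X^2$, is supported where $\mathsf d$ is below the injectivity radius, and satisfies $A(0,x,x)=e^{V(x)}$. In particular,
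$$|\nabla_1^jp_t|\le Ct^{-j/2}g_{2t}(\mathsf d)+Ct,\qquad 0\le j\le3.\tag{2}$$
For $t\ge1$, $p_t-1$ decays exponentially in $C^3$.

**(H2)** (Kerkyacharian & Petrushev, 2015, Section 3.) If $F$ is smooth on $[0,\infty)$ and decays rapidly with all its derivatives, then for $0<h\le1$,
$$|F(h^2\mathcal L)(x,y)|\le C_Fh^{-d}\bigl(1+\mathsf d(x,y)/h\bigr)^{-d-2}.$$

## 3 Self-Interaction in KSWGD

This section identifies the parameter that governs the collapse and the law that replaces $\pi$.

### 3.1 The Self-Energy

For $d\ge3$, the local model of $K_r$ is the band-limited Coulomb kernel
$$\mathsf k(z)=(2\varpi)^{-d}\int_{|\xi|\le1}\frac{e^{i\xi\cdot z}}{|\xi|^2}\,d\xi .$$
Define the *self-interaction strength*
$$\theta=\frac{s_r}{2M},\qquad s_r=\begin{cases}\mathsf k(0)\,\lambda_r^{(d-2)/2},&d\ge3,\\ (4\varpi)^{-1}\log\lambda_r,&d=2.\end{cases}$$
Particles may lower their energy by forming microscopic clusters. The least energy per particle, relative to that of an isolated particle, is
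$$\gamma_d=\inf_{N\ge1}\ \inf_{z_1,\dots,z_N\in\mathbb R^d}\ \frac1{N\mathsf k(0)}\sum_{i,j=1}^N\mathsf k(z_i-z_j)\quad(d\ge3),\qquad\gamma_2=1.\tag{3}$$
This is a normalized form of the stability constant of a pair potential (Ruelle, 1969).

**Proposition 3.1 (Self-energy and binding).** As $r\to\infty$, $K_r(x,x)/s_r\to e^{V(x)}$ uniformly. Moreover, $\gamma_d=1$ for $d\le5$, and $0<\gamma_d<1$ for $d\ge6$.

*Proof.* See Appendix A.1. ∎

### 3.2 The Limit Law

For $\beta\in\mathbb R$, define
$$\mathcal E_\beta(\mu)=\tfrac12\|\mu\|_{-1}^2+\beta\,\mu(e^V),\qquad \sigma_\beta=(e^{-V}+\beta\Delta V)\,dx .$$
The signed measure $\sigma_\beta$ has mass one. For $\beta\ge0$, it is nonnegative exactly when
$$\beta\le\beta_c:=1/\max(-e^V\Delta V).$$

**Proposition 3.2 (Biased target).** $\mathcal E_\beta$ has a unique minimizer $\pi_\beta$ among probability measures. It satisfies $\pi_\beta=\mathbf 1_S\sigma_\beta$, where $S=\operatorname{supp}\pi_\beta$. If $\sigma_\beta\ge0$, then $\pi_\beta=\sigma_\beta$. Finally, $\pi_\beta=\pi$ if and only if $\beta=0$.

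*Proof.* See Appendix A.2. ∎

## 4 Convergence and Bias Analysis

Section 4.1 treats minimizers for $K_r$, and Section 4.2 treats all its equilibria on the torus. Section 4.3 treats all stable equilibria for $G_\tau$.

### 4.1 The Sharp Rank Threshold

A sequence of configurations consists of *near-minimizers* if their energies exceed the minimum by $o(1)$.

**Theorem 4.1 (Phase diagram).** Let $r,M\to\infty$ with $\theta\to\theta_*\in[0,\infty]$.

(a) Let $X$ be near-minimizers of $E_r$. If $\theta_*<\infty$, then $\mu_X\to\pi_{\gamma_d\theta_*}$. If $\theta_*=\infty$, every limit point of $\mu_X$ is supported on $\arg\min V$.

(b) Let $X$ be near-minimizers of $E_r^\circ$. If $\theta_*<\infty$, then $\mu_X\to\pi_{(\gamma_d-1)\theta_*}$. If $\theta_*=\infty$ and $d\ge6$, every limit point is supported on $\arg\max V$.

*Proof.* See Appendix A.3. ∎

**Corollary 4.2 (Consistency).** As $r,M\to\infty$, near-minimizers of $E_r$ satisfy $\mu_X\to\pi$ if and only if
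$$r=o\bigl(M^{d/(d-2)}\bigr)\quad(d\ge3),\qquad \log r=o(M)\quad(d=2).$$
Suppose independent noises $\sqrt{2\varepsilon}\,dB_i$ are added to (1), with $\varepsilon>0$ and $\varepsilon\log r\to0$. Then this equivalence and Theorem 4.1(a) hold in probability under the stationary law.

*Proof.* See Appendix A.3. ∎

**Remark 4.3.** The obvious repair is to drop the term $j=i$. By Theorem 4.1(b), this removes the critical bias exactly when $d\le5$. For $d\ge6$, clusters gain a binding energy proportional to $e^V$. Above the threshold, the repaired minimizers then gather at the *least* likely points of the target.

### 4.2 Collapse of All Fixed Points

**Theorem 4.4 (Collapse without minimality).** Let $\mathcal X=\mathbb R^d/2\varpi\mathbb Z^d$ with $d\ge3$. There is $C=C(d,V)$ such that, for all $r$ and $M$, every equilibrium of $E_r$ satisfies
$$\max_i|\nabla V(x_i)|\le CM^2r^{-1/(4d)}.$$

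*Proof.* See Appendix A.4. ∎

**Remark 4.5.** If $r\gg M^{8d}$, any convergent run of KSWGD therefore ends with every particle near a critical point of $V$. This holds for every initialization and step size. We do not expect the exponent $8d$ to be sharp.

### 4.3 Error Bounds for the Lagged Kernel

Now replace $K_r$ by $G_\tau$ in (1), and set
$$\theta=\frac1{2M}\int_\tau^1(4\varpi t)^{-d/2}dt,\qquad \ell=\sqrt\tau+M^{-1/d},\qquad \kappa_V=\sup_{\operatorname{Lip}\varphi\le1}\int\varphi\,\Delta V\,dx>0 .$$

**Theorem 4.6 (All stable equilibria).** Let $\tau\to0$, $M\to\infty$ and $\theta\to\theta_*\in[0,\infty]$. Let $X$ be stable equilibria, and let $\mu$ be a limit point of $\mu_X$, with support $S$.

(a) If $\theta_*<\infty$, then $\mu=\mathbf 1_S\sigma_{\theta_*}$. Hence $\mu=\sigma_{\theta_*}$ when $\theta_*\le\beta_c$, and $\mu$ vanishes on a nonempty open set when $\theta_*>\beta_c$.

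(b) If $\theta_*=\infty$, then $\nabla V=0$ and $\nabla^2V\succeq0$ on $S$.

(c) If $\theta_*<\beta_c$, then $W_1(\mu_X,\pi)=(\kappa_V+o(1))\,\theta+O(\ell)$.

(d) Stable equilibria of the leave-one-out energy for $G_\tau$ satisfy $W_1(\mu_X,\pi)=O(\ell)$, for every $d\ge2$ and every $\theta_*$.

*Proof.* See Appendix A.5. ∎

**Corollary 4.7 (Two-sided error bound).** Let $M$ be large and $\tau\le M^{-2/d}$. Every stable equilibrium for $G_\tau$ satisfies
$$W_1(\mu_X,\pi)\asymp M^{-1/d}+\min\{\theta,1\},$$
with constants depending only on $\mathcal X$ and $V$. If the metric and $V$ are real analytic, the flow converges to a stable equilibrium from almost every initial configuration.

*Proof.* See Appendix A.6. ∎

**Remark 4.8.** No $M$ points approximate $\pi$ faster than $M^{-1/d}$. For $d\ge3$, this rate is attained while the effective rank lies between $M$ and $M^{(d-1)/(d-2)}$. The error then grows with the rank, and reaches order one at $M^{d/(d-2)}$.

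## 5 Electrostatic Interpretation

The inverse of $\mathcal L$ is the Coulomb interaction in a medium of permittivity $e^{-V}$. A small charge in such a medium has self-energy inversely proportional to the permittivity (Born, 1920). Spectral truncation gives each particle a radius $\lambda_r^{-1/2}$, and the term $\beta\mu(e^V)$ is the resulting self-energy.

The closest precedent we know is the pinning of planar vortices. Functionals of the type $\mathcal E_\beta$ appear in Aftalion et al. (2001) and Correggi & Rougerie (2013). A density correction by the Laplacian of a log-weight appears in Sheehy & Radzihovsky (2004). The form of the planar limit problem is thus known. To our knowledge, its derivation from spectral truncation, the rank threshold and the role of dimension six are new.

## 6 Example: A Periodic Multi-Well System

On $\mathbb R^d/2\varpi\mathbb Z^d$, let $e^{-V}=e^u/\mathcal Z$ with $u(x)=\sum_m\cos2x_m$. For $d=2$ this is a periodic quadruple well. Since $\Delta V=4u$,
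$$\sigma_\beta=(e^u/\mathcal Z+4\beta u)\,dx,\qquad\beta_c=\frac{e^{-d}}{4d\mathcal Z}.$$
For $0\le\beta\le\beta_c$, mass moves linearly in $\beta$ from the barriers into the wells, and the mean of $V$ falls by exactly $\beta\int|\nabla V|^2dx$. For $\beta>\beta_c$, empty regions surround the maxima of $V$. When $\theta\to\infty$, only the $2^d$ well bottoms carry mass.

## 7 Conclusion

Self-interaction limits the number of eigenfunctions that KSWGD can use with a given number of particles. We located this limit and identified the biased law that appears there. Our results concern exact eigenpairs on closed manifolds, so they do not by themselves explain the planar experiment of Xu et al. (2025). For the sharp cutoff $K_r$, the optimal threshold is proved for near-minimizers and for weakly noisy dynamics. Whether it holds for every local minimum remains open, as does the value of $\gamma_d$ for $d\ge6$.

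## Appendix A: Theory

Constants $c,C>0$ never depend on $r$, $\tau$, $M$ or the configuration. We write $h=\lambda_r^{-1/2}$, $\mathsf d_{ij}=\mathsf d(x_i,x_j)$ and $\langle K\rangle_\mu=\iint K\,d\mu\,d\mu$. Thus $2E_r(X)=\langle K_r\rangle_{\mu_X}$.

### A.1 Proof of Proposition 3.1

For $\chi\in C_c([0,\infty))$, let
$$K^\chi=\sum_{k\ge1}\frac{\chi(h^2\lambda_k)}{\lambda_k}\,\phi_k\otimes\phi_k .$$
For $d\ge3$, let $\mathsf k_\chi$ be the inverse Fourier transform of $\chi(|\xi|^2)|\xi|^{-2}$. The next lemma is a form of the local Weyl law.

**Lemma A.1.** Let $d\ge3$ and $r\to\infty$. Uniformly in $a\in\mathcal X$ and bounded $z,z'\in T_a\mathcal X$,
$$h^{d-2}K^\chi(\exp_ahz,\exp_ahz')\to e^{V(a)}\mathsf k_\chi(z-z').$$
The same holds with $K_r,\mathsf k$ in place of $K^\chi,\mathsf k_\chi$.

*Proof.* By compactness, we may work along sequences on which $a,z,z'$ converge. Put $x=\exp_ahz$ and $x'=\exp_ahz'$. For real $b,b'$, consider the positive measures
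$$h^d\sum_{k\ge1}\bigl(b\phi_k(x)+b'\phi_k(x')\bigr)^2\delta_{h^2\lambda_k}.$$
By (H1), their Laplace transforms converge to that of the image of
$$e^{V(a)}(2\varpi)^{-d}\,|be^{i\xi\cdot z}+b'e^{i\xi\cdot z'}|^2\,d\xi$$
under $\xi\mapsto|\xi|^2$. The continuity theorem for Laplace transforms gives vague convergence. The limit has no atoms, so a sharp cutoff at $1$, including any ties at $\lambda_r$, passes to the limit.

Also $\sum_{0<\lambda_k\le\lambda}\phi_k(x)^2\le C\lambda^{d/2}$, by comparison with $p_{1/\lambda}(x,x)-1$. The integral of $1/u$ over $(0,\delta]$ against these measures is therefore $O(\delta^{d/2-1})$. So we may integrate $\chi(u)/u$, or its sharp version, and polarize in $b,b'$. ∎

Taking $z=z'=0$ gives the diagonal asymptotics for $d\ge3$. For $d=2$, the same vague convergence gives $\sum_{\lambda_k\le\lambda}\phi_k(x)^2\sim e^{V(x)}\lambda/(4\varpi)$ uniformly, and partial summation gives the claim.

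We turn to $\gamma_d$. Taking $N=1$ shows $\gamma_d\le1$. The function $|\xi|^{-2}\mathbf 1_{B_1}$ dominates $\mathbf 1_{B_{1/2}}*\mathbf 1_{B_{1/2}}/|B_{1/2}|$. The inverse Fourier transform of the latter is nonnegative, and positive at $0$. Hence $\gamma_d>0$.

If $\mathsf k\ge0$, then $\gamma_d=1$. If $\mathsf k$ takes a negative value, then $N=2$ gives $\gamma_d<1$. In polar coordinates,
$$\mathsf k(z)=(2\varpi)^{-d/2}|z|^{2-d}I(|z|),\qquad I(s)=\int_0^su^{d/2-2}J_{d/2-1}(u)\,du .$$
For $d=3,4,5$, up to positive factors, $I(s)$ equals
$$\operatorname{Si}(s),\qquad1-J_0(s),\qquad\operatorname{Si}(s)-\sin s,$$
where $\operatorname{Si}(s)=\int_0^su^{-1}\sin u\,du$. All three are nonnegative. Indeed, $J_0\le1$. On $[0,\varpi]$ we have $\operatorname{Si}(s)\ge\sin s\ge0$, since $u^{-1}\sin u$ decreases there. For $s\ge\varpi$ we have $\operatorname{Si}(s)\ge\varpi/2-1/s>1$.

For $d\ge6$, integrate by parts twice using $(u^\nu J_\nu)'=u^\nu J_{\nu-1}$:
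$$I(s)=s^{d/2-2}J_{d/2}(s)+2s^{d/2-3}J_{d/2+1}(s)+8\int_0^su^{d/2-4}J_{d/2+1}(u)\,du .$$
The first term oscillates with amplitude of order $s^{(d-5)/2}$. The others are $o(s^{(d-5)/2})$, because $J_\nu(u)=O(u^{-1/2})$. Thus $\mathsf k$ changes sign. ∎

### A.2 Proof of Proposition 3.2

Since $\mathcal Le^V=-e^V\Delta V$, we have $\sigma_\beta=f_\beta\pi$ with $f_\beta=1-\beta\mathcal Le^V$. Completing the square gives
$$\mathcal E_\beta(\mu)=\tfrac12\|\mu-\sigma_\beta\|_{-1}^2+\text{const}.$$
Lower semicontinuity and strict convexity give a unique minimizer, which equals $\sigma_\beta$ when $\sigma_\beta\ge0$. Smoothing by $e^{-t\mathcal L}$ shows that the infimum is unchanged if we allow only smooth densities.

For $\varepsilon>0$, minimize $\mathcal E_\beta(\rho\pi)+\frac\varepsilon2\pi(\rho^2)$ over probability densities $\rho$. The optimality condition is $\varepsilon\rho=(b-U)_+$, where $b$ is a constant and $\mathcal LU=\rho-f_\beta$. Elliptic bootstrapping gives $U\in C^2$. At a minimum of $U$, the density $\rho$ is maximal and $\mathcal LU\le0$. Hence $\rho\le\max f_\beta$. As $\varepsilon\to0$ these minimizers converge to $\pi_\beta$, which therefore has a bounded density.

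The potential $U$ of $\pi_\beta$ thus lies in every $W^{2,p}$, $p<\infty$, and in $C^1$. Optimality gives $U=\min U$ on $S$, so $\nabla U=0$ there. The weak gradient of a Sobolev function vanishes almost everywhere on its zero set. Hence $\mathcal LU=0$ almost everywhere on $S$, that is, $\pi_\beta=\mathbf 1_S\sigma_\beta$.

If $\pi_\beta=\pi$, then $S=\mathcal X$ and $\beta\Delta V\equiv0$. Since $V$ is nonconstant, $\beta=0$. ∎

### A.3 Proofs of Theorem 4.1 and Corollary 4.2

Let $w_\delta(x,y)=(1+\mathsf d(x,y)/\delta)^{-d-1}$. The first lemma shows that the energy controls crowding at scale $h$. It is an inequality of Cassels–Montgomery type; compare Brandolini et al. (2021).

**Lemma A.2.** For every probability measure $\mu$, every $\delta\in(0,1]$ and all large $r$,
$$\langle p_{\delta^2}\rangle_\mu\asymp\delta^{-d}\langle w_\delta\rangle_\mu,\qquad h^{2-d}\langle w_h\rangle_\mu\le C\bigl(h^2+\langle K_r\rangle_\mu\bigr).$$

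*Proof.* By (H2), $p_{\delta^2}\le C\delta^{-d}w_\delta$. For the converse, let $D_m$ be the Voronoi cells of a maximal $\delta$-separated set $\{y_m\}$. Since $\sum_{m'}w_\delta(y_m,y_{m'})\le C$, the Schur test gives $\langle w_\delta\rangle_\mu\le C\sum_m\mu(D_m)^2$. By (H1) and positivity, $p_{\delta^2}\ge c\delta^{-d}$ on $D_m\times D_m$. This proves the first claim.

Put $Q(t)=\langle p_t\rangle_\mu=\sum_{k\ge0}e^{-t\lambda_k}\mu(\phi_k)^2$. As $w_\delta$ increases with $\delta$, the first claim gives $Q(t/2)\le C_0Q(t)$ for $t\le1$. Fix $B\ge1$ with $C_0e^{-B/2}\le\frac12$, and take $t=Bh^2$. Then
$$Q(t)\le\sum_{k=0}^r\mu(\phi_k)^2+e^{-B/2}Q(t/2)\le1+h^{-2}\langle K_r\rangle_\mu+\tfrac12Q(t).$$
Since $h^{-d}\langle w_h\rangle_\mu\le CQ(t)$, the second claim follows. ∎

**Lemma A.3 (Lower bound).** Fix $\varepsilon,t\in(0,1)$. For all large $r$, all $M$ and all $X$,
$$(1+\varepsilon)E_r(X)\ge\tfrac12\langle G_t\rangle_{\mu_X}-t+(1-\varepsilon)\gamma_d\,\theta\,\mu_X(e^V).$$

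*Proof.* All brackets refer to $\mu_X$, and all $o(1)$ terms are uniform in $M$ and $X$. Fix $b\in(0,1)$ and a smooth $\chi$ with $\mathbf 1_{[0,b^2]}\le\chi\le\mathbf 1_{[0,1)}$. Put $F(u)=(\chi(u)-e^{-u})/u$, so that $F(0)=1$. Comparing spectral coefficients gives
$$K^\chi=G_t-t+J,\qquad J=h^2F(h^2\mathcal L)+\int_{h^2}^tp_s\,ds .$$
The kernel $K_r-K^\chi$ is positive semidefinite, so
$$2E_r\ge\langle G_t\rangle-t+\langle J\rangle.\tag{4}$$

*Case $d=2$.* Lemma A.2 gives $\langle p_s\rangle\ge cs^{-1}\langle w_h\rangle$ for $h^2\le s\le t$. Hence, by (H2),
$$|\langle h^2F(h^2\mathcal L)\rangle|\le C\langle w_h\rangle\le\frac C{\log(t/h^2)}\int_{h^2}^t\langle p_s\rangle\,ds .$$
So $\langle J\rangle\ge(1-o(1))\int_{h^2}^t\langle p_s\rangle ds$. Discard the positive terms $i\ne j$ and use (H1). This gives $\langle J\rangle\ge(2-o(1))\,\theta\,\mu_X(e^V)$, as required.

*Case $d\ge3$.* We localize by sliding balls, following the idea of Conlon et al. (1988). The function $\mathsf k_\chi(z)-b^{d-2}\mathsf k(bz)$ has a nonnegative Fourier transform. By (3), any $N$ points therefore satisfy
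$$\sum_{i,j}\mathsf k_\chi(z_i-z_j)\ge c_*N,\qquad c_*=b^{d-2}\gamma_d\mathsf k(0).$$
Fix $R\ge1$, and put
$$v=\max_x\operatorname{vol}B(x,Rh),\qquad\eta(x,y)=v^{-1}\operatorname{vol}\bigl(B(x,Rh)\cap B(y,Rh)\bigr).$$
Then $0\le\eta\le1$ and $\eta\le C_Rw_h$. The intersection contains $B(x,Rh-\mathsf d(x,y))$, so $1-\eta\le o(1)+C\mathsf d/(Rh)$.

Let $N(a)$ count the particles in $B(a,Rh)$. Since $J-K^\chi$ is bounded for fixed $t$, Lemma A.1 also applies to $J$. Therefore
$$\begin{aligned}\sum_{i,j}(\eta J)(x_i,x_j)&=\frac1v\int\sum_{x_i,x_j\in B(a,Rh)}J(x_i,x_j)\,da\\&\ge\frac{h^{2-d}}v\int\bigl(c_*e^{V(a)}N(a)-o(1)N(a)^2\bigr)\,da\\&\ge h^{2-d}\Bigl((c_*-o(1))\sum_ie^{V(x_i)}-o(1)\sum_{i,j}w_h(x_i,x_j)\Bigr).\end{aligned}$$
For the remaining part, (H2) and $p_s>0$ give
$$(1-\eta)J\ge-(C/R+o(1))\,h^{2-d}w_h,$$
with $C$ independent of $R$. Add the two bounds and apply Lemma A.2:
$$\langle J\rangle\ge\bigl(2b^{d-2}\gamma_d-o(1)\bigr)\theta\,\mu_X(e^V)-\bigl(C/R+o(1)\bigr)(h^2+E_r).$$
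Insert this in (4). Choose $b$ near $1$, then $R$ large, then $r$ large. ∎

**Lemma A.4 (Upper bound).** Let $\mu$ have a continuous density, and let $\varepsilon>0$. As $r,M\to\infty$, there are random configurations $Y$ with $\mathbb E\mu_Y\to\mu$ and
$$\mathbb E E_r(Y)\le\tfrac12\|\mu\|_{-1}^2+(\gamma_d+\varepsilon)\,\theta\,\mu(e^V)+o(1).$$

*Proof.* Choose $z_1,\dots,z_N$ within $\varepsilon/2$ of the infimum in (3). If $d=2$, take $N=1$ and $z_1=0$. Draw $\lfloor M/N\rfloor$ independent clusters $(\exp_a(hOz_m))_{m\le N}$, where $a\sim\mu$ and $O:\mathbb R^d\to T_a\mathcal X$ is a uniform linear isometry. Draw the fewer than $N$ remaining particles independently from $\mu$.

The geodesic flow preserves Liouville measure, so $\mathbb E\mu_Y$ has a uniformly bounded density. It converges weakly to $\mu$, and hence also in $\|\cdot\|_{-1}$. By independence, with $(y_m)$ denoting one cluster,
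$$2\,\mathbb EE_r(Y)\le\|\mathbb E\mu_Y\|_{-1}^2+\frac1{MN}\,\mathbb E\sum_{m,m'}K_r(y_m,y_{m'})+\frac{CNs_r}{M^2}.$$
Apply Lemma A.1, or Proposition 3.1 if $d=2$. ∎

*Proof of Theorem 4.1.* Let $(E,\gamma)$ be $(E_r,\gamma_d)$ in case (a), and $(E_r^\circ,\gamma_d-1)$ in case (b). By Proposition 3.1,
$$E_r^\circ(X)=E_r(X)-(1+o(1))\,\theta\,\mu_X(e^V)$$
uniformly in $X$. Lemma A.4 shows that near-minimizers satisfy $E_r(X)=O(1+\theta)$ in both cases. Lemmas A.3 and A.4 then give, for each fixed $t$ and each $\mu$ with a continuous density,
$$\tfrac12\langle G_t\rangle_{\mu_X}-t+\gamma\theta\mu_X(e^V)\le E(X)+o(1+\theta)\le\tfrac12\|\mu\|_{-1}^2+\gamma\theta\mu(e^V)+o(1+\theta).$$

Let $\mu_*$ be a limit point of $\mu_X$. If $\theta_*<\infty$, pass to the limit and then let $t\downarrow0$. This gives $\mathcal E_{\gamma\theta_*}(\mu_*)\le\mathcal E_{\gamma\theta_*}(\mu)$ for all such $\mu$, so $\mu_*=\pi_{\gamma\theta_*}$.

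If $\theta_*=\infty$, divide by $\theta$ to get $\gamma\mu_*(e^V)\le\gamma\mu(e^V)$ for all such $\mu$. Proposition 3.1 gives the sign of $\gamma$, and the support statements follow. ∎

*Proof of Corollary 4.2.* By Theorem 4.1 along subsequences and Proposition 3.2, $\mu_X\to\pi$ exactly when $\theta\to0$. Weyl's law turns this into the stated condition.

The stationary density of the noisy flow is proportional to $e^{-ME_r/\varepsilon}$. Sobolev embedding gives $|\nabla K_r|\le Cr^C$. So, for a large fixed $C'$, moving each particle of a minimizer by at most $r^{-C'}$ costs $o(1)$ in energy. Comparing volumes, for each $\delta>0$,
$$\mathbb P(E_r>\min E_r+\delta)\le(Cr^{C'd})^Me^{-M(\delta-o(1))/\varepsilon}\to0 .$$
Thus stationary samples are near-minimizers in probability. ∎

### A.4 Proof of Theorem 4.4

Put $n=\sqrt{\lambda_r}\asymp r^{1/d}$. We may assume that $n$ is large and $M^2\le n^{1/4}$, since otherwise the claim is trivial.

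Let $q=e^{V/2}$. The functions $\psi_k=\phi_k/q$ are $L^2(dx)$-orthonormal eigenfunctions of
$$H=-\Delta+\mathcal W,\qquad\mathcal W=\tfrac14|\nabla V|^2-\tfrac12\Delta V .$$
For $1\le m\le n$, let $P_m$ project onto the $\psi_k$ with $0\le k\le r$ and $\lambda_k\le m^2$. Let $P^0_m$ project onto the Fourier modes $|\xi|\le m$. Below, $|\alpha|\le1$.

**Step 1: the free projector.** The number of integer points in a ball of radius $m$ differs from its volume by $O(m^{d-2+2/(d+1)})$ (Hlawka, 1950). Since $d\ge3$,
$$\#\{\xi\in\mathbb Z^d:\ ||\xi|^2-m^2|\le T\}\le CTm^{d-2}\qquad(m^{1/2}\le T\le6m^2).\tag{5}$$
We claim that, for $z\in[-\varpi,\varpi]^d$,
$$|\partial^\alpha P^0_m(z)|\le Cm^{|\alpha|}\bigl(m^{(d-1)/2}|z|^{-(d+1)/2}+m^{d-3/2}\bigr).\tag{6}$$
Mollify $\mathbf 1_{B_m}$ at scale $m^{-1/2}$. By (5), this changes the Fourier sum by $O(m^{|\alpha|+d-3/2})$. Now apply Poisson summation and the Bessel bound
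$$|\partial^\alpha\widehat{\mathbf 1}_{B_m}(y)|\le Cm^{|\alpha|+(d-1)/2}|y|^{-(d+1)/2}.$$
The mollifier gives rapid decay beyond $|y|=m^{1/2}$, so the nonzero translates contribute $O(m^{|\alpha|+3(d-1)/4})$. As $3(d-1)/4\le d-3/2$, this proves (6).

**Step 2: comparison of projectors.** We show
$$|\partial_x^\alpha(P_m-P^0_m)(x,y)|\le Cm^{|\alpha|+d-3/2}.\tag{7}$$
Let $P$ and $Q$ be orthogonal projectors commuting with $H$ and $-\Delta$, respectively. Suppose the spectra on their ranges lie on opposite sides of an interval of length $T$. The identity $HPQ-PQ(-\Delta)=P\mathcal WQ$ gives (Davis & Kahan, 1970)
$$\|PQ\|\le\|P\mathcal WQ\|/T.\tag{8}$$

Let $Q_R$ project onto $|\xi|>R$. For $R\ge3m/2$, (8) and the smoothness of $\mathcal W$ give
$$\|P_mQ_R\|\le CR^{-2}\bigl(\|P_mQ_{(1-\varepsilon)R}\|+C_{\varepsilon,N}R^{-N}\bigr).$$
Iterate $N$ times, with $(1-\varepsilon)^N\ge3/4$. This gives $\|P_mQ_R\|\le C_NR^{-N}$ for $R\ge2m$. Up to an error $O(1)$, the left side of (7) is therefore $|\langle u,(P_m-P_m^0)v\rangle|$, where $u,v$ are the truncations of $\partial^\alpha\delta_x,\delta_y$ to $|\xi|\le2m$.

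Put $T_j=2^jm^{1/2}$. Let $u_0$ be the part of $u$ where $||\xi|^2-m^2|\le T_0$, and let $u_j$ be the part where this quantity lies in $(T_{j-1},T_j]$. Split $v$ in the same way. There are $O(\log2m)$ pieces, and (5) gives
$$\|u_j\|\,\|v_l\|\le Cm^{|\alpha|+d-2}\sqrt{T_jT_l}.$$
On the $j$-th frequency region, $j\ge1$, the operator $P_m-P^0_m$ has norm at most $C/T_j$. This follows from (8), with $P=P_m$ for frequencies above $m$ and $P=1-P_m$ for those below.

Each pair $(j,l)\ne(0,0)$ thus contributes at most $Cm^{|\alpha|+d-2}2^{-|j-l|/2}$. The pair $(0,0)$ contributes at most $Cm^{|\alpha|+d-3/2}$. Summing proves (7).

**Step 3: the kernel.** Partial summation gives
$$\frac{K_r}{q\otimes q}=n^{-2}P_n+\int_1^n2m^{-3}P_m\,dm+O(1)\quad\text{in }C^1 .$$
Define the even function $K^0(x-y)$ by the same two terms, with $P^0$ in place of $P$. By (7), $K_r/(q\otimes q)=K^0+O(n^{d-5/2})$ in $C^1$. Hence
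$$\nabla_1K_r(x,y)=\tfrac12\nabla V(x)K_r(x,y)+q(x)q(y)\nabla K^0(x-y)+O(n^{d-5/2}).\tag{9}$$
If $\mathsf d(x,y)\ge n^{-1/4}$, then (6) gives $|K^0|+|\nabla K^0|\le Cn^{d-5/2}\log n$. So $|\nabla_1K_r(x,y)|\le Cn^{d-9/4}$ for such pairs.

**Step 4: force balance on a cluster.** Join two particles if their distance is below $n^{-1/4}$. Let $I$ be the connected component of a particle $i_0$. Its diameter is at most $Mn^{-1/4}$.

Sum the equilibrium equations $\sum_j\nabla_1K_r(x_i,x_j)=0$ over $i\in I$. Each term with $j\notin I$ is $O(n^{d-9/4})$. Within $I$, the terms $\nabla K^0$ in (9) cancel by oddness. Since $|K_r|\le Cn^{d-2}$ and $\nabla V$ is Lipschitz,
$$|\nabla V(x_{i_0})|\sum_{i,j\in I}K_r(x_i,x_j)\le C|I|M^2n^{d-9/4}.$$
Apply Lemma A.2 to the empirical measure of $I$, keeping only the diagonal of $w_h$:
$$\sum_{i,j\in I}K_r(x_i,x_j)\ge c|I|n^{d-2}-|I|^2n^{-2}\ge\tfrac c2|I|n^{d-2}.$$
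Therefore $|\nabla V(x_{i_0})|\le CM^2n^{-1/4}$. ∎

### A.5 Proof of Theorem 4.6

Put $\Phi(x)=G_\tau(x,x)/(2M)$. By (H1), $\Phi/\theta\to e^V$ in $C^3$. For part (d), replace $\Phi$, $\theta$ and $\theta_*$ by $0$ throughout. Write $\Theta=1+\theta$.

As a function of $x_i$ alone, $M$ times the energy equals $u_i(x_i)$ plus a constant, where
$$u_i=\frac1M\sum_{j\ne i}G_\tau(\cdot,x_j)+\Phi .$$
Stability gives $\nabla u_i(x_i)=0$ and $\nabla^2u_i(x_i)\succeq0$. Since $\mathcal L_xG_\tau=p_\tau-1$,
$$\operatorname{tr}\nabla^2u_i(x_i)+\frac1M\sum_{j\ne i}p_\tau(x_i,x_j)=\frac{M-1}M-\mathcal L\Phi(x_i)\le C\Theta.\tag{10}$$
Both terms on the left are nonnegative. In particular, $\|\nabla^2u_i(x_i)\|\le C\Theta$.

**Step 1: stability prevents crowding.** Separation is classical for global Coulomb minimizers (Dahlberg, 1978). Here we obtain it from the Hessian alone. The off-diagonal blocks of a positive semidefinite matrix are bounded by its diagonal blocks, so
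$$\|\nabla_1\nabla_2G_\tau(x_i,x_j)\|\le CM\Theta\qquad(i\ne j).$$

For nearby $x,y$, take a unit vector $e$ at $x$ orthogonal to the geodesic from $x$ to $y$, and its parallel transport $e'$. The first derivatives of $\mathsf d^2$ along $e$ and $e'$ vanish. Also $\nabla_1\nabla_2\mathsf d^2[e,e']\le-1$, because its value on the diagonal is $-2$. By (H1), for small $t$,
$$\nabla_1\nabla_2p_t[e,e']\ge ct^{-1}g_t(\mathsf d)-C .$$
Integrating in $t$ gives $\nabla_1\nabla_2G_\tau[e,e']\ge c(\mathsf d+\sqrt\tau)^{-d}$ whenever $\mathsf d+\sqrt\tau$ is small. Consequently
$$\mathsf d_{ij}+\sqrt\tau\ge\delta:=c(M\Theta)^{-1/d}\qquad(i\ne j).\tag{11}$$

We deduce that
$$M^{-1}\#\{j\ne i:\mathsf d_{ij}\le R\}\le C\Theta R^d\qquad(R\ge\sqrt\tau).$$
If $\sqrt\tau\le\delta/2$, the particles are $\delta/2$-separated, and this follows by packing. Otherwise $1/M\le C\Theta\tau^{d/2}$. Since $p_\tau\ge c\tau^{-d/2}$ at distances up to $2\sqrt\tau$, (10) then bounds the mass of every ball of radius $\sqrt\tau$ by $C\Theta\tau^{d/2}$. A covering argument gives the claim.

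It follows that every ball of radius $R\ge\ell$ has mass at most $C\Theta R^d$. Summing over dyadic annuli,
$$\frac1M\sum_{j\ne i}g_{3s}(\mathsf d_{ij})\le C\Theta\quad(s\ge\tau),\qquad\sup_x\frac1M\sum_jg_{3s}(\mathsf d(x,x_j))\le C\Theta\quad(s\ge\ell^2).\tag{12}$$

**Step 2: proof of (a).** Now $\Theta$ is bounded. Define
$$U=\frac1M\sum_jG_{\ell^2}(\cdot,x_j)+\Phi,\qquad\rho=\frac1M\sum_jp_{\ell^2}(\cdot,x_j),\qquad f=1-\mathcal L\Phi .$$
Then $\mathcal LU=\rho-f$. By (2) and (12), $\rho\le C$. By (H2), $W_1(\rho\pi,\mu_X)\le C\ell$. Moreover,
$$U-u_i=\frac1MG_{\ell^2}(\cdot,x_i)-\frac1M\sum_{j\ne i}\int_\tau^{\ell^2}p_s(\cdot,x_j)\,ds.\tag{13}$$
Since $\nabla u_i(x_i)=0$, (2) and (12) give
$$|\nabla U(x_i)|\le\frac{C\ell^{1-d}}M+C\int_\tau^{\ell^2}s^{-1/2}ds\le C\ell.\tag{14}$$

The limit $\mu=\rho_*\pi$ has a bounded density. By elliptic regularity, along the same subsequence $U$ converges in $C^1$, modulo constants, to some $U_*\in W^{2,p}$ with $\mathcal LU_*=\rho_*-f_{\theta_*}$. Each point of $S$ is a limit of particles, so (14) gives $\nabla U_*=0$ on $S$. As in Appendix A.2, $\mu=\mathbf 1_S\sigma_{\theta_*}$.

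If $\sigma_{\theta_*}\ge0$, equality of masses forces $\mu=\sigma_{\theta_*}$. Otherwise $\mu$ vanishes on the nonempty open set $\{f_{\theta_*}<0\}$.

**Step 3: proof of (c) and (d).** Here $\theta_*<\beta_c$, so eventually $f\ge c_1>0$. Also $\|\nabla f\|_\infty\le C$. By Step 2, every limit $U_*$ is constant, so $\|\nabla U\|_\infty\to0$. We improve this to $O(\ell)$.

For $s\ge\tau$, (11) gives $\mathsf d_{ij}+\sqrt s\ge c\ell$. Hence $s^{-1}g_{2s}(\mathsf d_{ij})\le C\ell^{-2}g_{3s}(\mathsf d_{ij})$. Differentiating (13) twice and using (2), (10) and (12), we get $|\nabla^2U(x_i)|\le C$. The second bound in (12) gives
$$\|\nabla^3U\|_\infty\le C+C\int_{\ell^2}^1s^{-3/2}ds\le C/\ell .$$

Let $x$ maximize $|\nabla U|$, and let $D\ell$ be its distance to the nearest particle. Taylor's formula and (14) give
$$|\nabla U(x)|\le C\ell(1+D)^2.\tag{15}$$
By (2) and (12),
$$\rho(x)+\ell|\nabla\rho(x)|\le Ce^{-cD^2}+C\ell^2 .$$
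Bochner's formula at the maximum point reads
$$0\ge-\tfrac12\mathcal L|\nabla U|^2=|\nabla^2U|^2-\langle\nabla U,\nabla(\rho-f)\rangle+(\operatorname{Ric}+\nabla^2V)(\nabla U,\nabla U).$$
Therefore $|\nabla^2U(x)|^2\le C(1+D)^2e^{-cD^2}+o(1)$. On the other hand,
$$\Delta U(x)=f-\rho+\langle\nabla V,\nabla U\rangle\ge c_1-Ce^{-cD^2}-o(1).$$
These two bounds force $D$ to stay bounded, and (15) gives $\|\nabla U\|_\infty\le C\ell$.

For every 1-Lipschitz $\varphi$,
$$\int\varphi(\rho-f)\,d\pi=\int\langle\nabla\varphi,\nabla U\rangle\,d\pi\le C\ell .$$
Hence $W_1(\mu_X,f\pi)\le C\ell$. In (d), $f=1$. In (c), $f\pi-\pi=\theta(\Delta V+o(1))\,dx$, so $W_1(f\pi,\pi)=(\kappa_V+o(1))\theta$. The triangle inequality proves both parts.

**Step 4: proof of (b).** Move all particles along the flow of a smooth vector field $Z$, and write $\mathbf Z=Z_x+Z_y$. The $m$-th derivative of the energy is
$$\mu_X(Z^m\Phi)+\frac1{2M^2}\sum_{i\ne j}\mathbf Z^mG_\tau(x_i,x_j).$$
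It vanishes for $m=1$ and is nonnegative for $m=2$.

Since $\mathbf Z$ is tangent to the diagonal, $\mathbf Z^m\mathsf d^2=O(\mathsf d^2)$ near it. Thus (H1) gives $|\mathbf Z^mp_s|\le Cg_{2s}(\mathsf d)+C$. Split the time integral defining $G_\tau$ at a fixed $t\in(0,1)$. By (12), the second term above is at most $C\Theta t+C_t$ in absolute value. As $t$ is arbitrary and $\theta\to\infty$, this term is $o(\theta)$.

Dividing by $\theta$ gives $\mu(Ze^V)=0$ and $\mu(Z^2e^V)\ge0$. The choice $Z=\nabla V$ shows that $\nabla V=0$ on $S$. The inequality then becomes $\mu(e^V\nabla^2V(Z,Z))\ge0$. Localizing $Z$ gives $\nabla^2V\succeq0$ on $S$. ∎

### A.6 Proof of Corollary 4.7

It suffices to prove the comparison along any sequence with $M\to\infty$ and $\theta\to\theta_*\in[0,\infty]$. Here $\ell\asymp M^{-1/d}$.

If $\theta_*>0$, Theorem 4.6(a,b) shows that $\pi$ is not a limit point. Both sides are then of order one.

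If $\theta_*=0$, Theorem 4.6(c) gives $W_1\le C(\theta+\ell)$ and $\theta\le C(W_1+\ell)$. For small $c$, the balls of radius $cM^{-1/d}$ around any $M$ points carry at most half of $\pi$. So $\ell\le CW_1$, and the comparison follows.

For analytic data the heat kernel is analytic in space. So is $G_\tau$, by elliptic regularity for $(\mathcal L_x+\mathcal L_y)G_\tau=2(p_\tau-1)$. Every gradient trajectory of an analytic function on a compact analytic manifold converges to a critical point (Łojasiewicz, 1984). At an equilibrium that is not stable, the differential of the time-one map has an eigenvalue larger than one. For a smooth diffeomorphism, the points whose orbits converge to such fixed points form a null set (Lee et al., 2019). Hence almost every trajectory converges to a stable equilibrium. ∎
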